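# The Limits of Retraining Learned Reward Functions: Worst-Case Regret Stalls for Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model with low error on its training distribution can still produce a policy with high regret. A common remedy is to collect data from that policy, retrain, and repeat. Fluri et al. (2025) asked how much this improves on their worst-case guarantees for a single round. We answer the question for environments that split into $n$ independent parts, such as prompts. Even if every reward model is accurate on every earlier dataset separately, the worst-case regret falls to a plateau and stays there for $\exp(\Omega(n))$ rounds. We determine the height of the plateau for every such environment, starting distribution and additive regularizer. It is never below the regret guaranteed by the best single data distribution. The starting distributions with a low plateau form a convex set that need not be a polytope. We also show that, in the minimax sense, arbitrary interactive protocols gain essentially at most a factor of two over a single round, unless they use very many rounds.

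## 1 Introduction

Reward learning fits a reward model to data and then optimizes a policy against it. The policy moves away from the data distribution, so a small error need not give a small regret. Fluri et al. (2025) call this *error-regret mismatch*, and call a data distribution *safe* if it rules mismatch out. Without regularization, the safe distributions are described by a finite system of linear inequalities (their Theorem 3.5). In some MDPs there are none (their Corollary 3.4).

These results concern one round, while practitioners often alternate between reward learning and policy optimization (Bai et al., 2022). In their Appendix C.3.5, Fluri et al. expect alternation to have a more favorable set of safe starting conditions, and propose finding the corresponding linear system. We determine how far this improvement goes.

As an illustration, take a chatbot with $n$ equally likely prompts and $A$ styles of harmful answer. For each prompt, the reward model overrates one style, which the policy adopts. We label the policy's answers and retrain. The new model again overrates one style per prompt, chosen at random. It agrees with any one of its predecessors on about a $1/A$ fraction of the prompts. It is therefore accurate on every earlier dataset, and its policy is as harmful as before. With a single prompt this ends after at most $A$ rounds. With $n$ prompts it can continue for exponentially many.

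We show that failures of this kind determine what iteration can achieve. Call a *random* reward model *self-consistent* if it is accurate, on average, on the initial data and on the policy produced by an independent copy of itself. Let $L_{\rm mix}$ be the largest expected regret of such a model. We establish the following.

1. In every MDP, iteration brings the worst-case regret down to $L_{\rm mix}$, up to a fixed slack in the error, in polynomially many rounds (Theorem 3.2).
2. If the MDP splits into $n$ parts, the regret then stays at $L_{\rm mix}$ for $\exp(\Omega(n))$ rounds (Theorems 3.3 and 3.4). Its eventual limit can be far lower (Propositions 3.1 and 4.2).
3. If no safe distribution exists for one round, mismatch persists throughout this period (Corollary 4.1).
4. The safe starting distributions need not have a finite linear description (Proposition 4.3).
5. A minimax lower bound holds for all interactive protocols, including those that use ensembles or active data selection (Theorem 5.1).

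### 1.1 Related work

**Upper bounds.** Combining offline and on-policy data has been analyzed by Ross and Bagnell (2012) and Song et al. (2023). Xie et al. (2023) bound the regret of online learning through the coverability coefficient, which we also use. Kim et al. (2026) study how on-policy preference learning improves its own coverage. These works give sufficient conditions under assumptions on the learner or the function class. We assume only a fixed population error, and obtain upper and lower bounds that match instance by instance.

**Lower bounds.** Du et al. (2020) and Lattimore et al. (2020) prove exponential lower bounds for specially constructed misspecified linear models. Ours hold for every decomposable MDP and locate the regret level at which the exponential cost begins. Wolf et al. (2025) study overoptimization in iterated RLHF empirically. Gauthier et al. (2026) analyze a different failure, which arises from the policy's influence on later reward models. To our knowledge, the worst-case regret of iteration has not been characterized before.

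**Borrowed ideas.** Our runs resemble eluder sequences (Russo and Van Roy, 2013), and self-consistency resembles self-confirming equilibrium (Fudenberg and Levine, 1993). The split between few and exponentially many rounds parallels the Plotkin and Gilbert–Varshamov bounds for codes, particularly their generalization by Wang et al. (2019). Theorem 3.3 is proved by random coding. Theorem 3.2 uses the dyadic argument of Drucker (2013), with an entropy potential as in Peng (2025). Proposition 3.5 uses prefix hashing, familiar from communication protocols for comparing integers. Theorem 5.1 follows the pattern of statistical query lower bounds (Kearns, 1998).

## 2 Preliminaries

Let $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ be a finite discounted MDP. Write $D^\pi$ for the normalized state-action occupancy measure of a policy $\pi$. These measures form a convex polytope (Puterman, 1994). The return of $\pi$ is $J_R(\pi)=\langle D^\pi,R\rangle/(1-\gamma)$. We assume that $J_R$ is not constant and set

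$$\mathrm{Reg}(\pi)=\frac{\max J_R-J_R(\pi)}{\max J_R-\min J_R}.$$

The *coverability* of the MDP is $C=\sum_{s,a}\max_\pi D^\pi(s,a)$. We regard a contextual bandit as an MDP whose next state is drawn afresh from $\mu_0$. It has $C=|\mathcal A|$.

### 2.1 Problem formalization of iterated reward learning

Fix a continuous regularizer $\omega\ge0$, a weight $\lambda\ge0$ and a bound $b\ge1$. The *error function* of a reward model $\hat R$ is

$$e(s,a)=|\hat R(s,a)-R(s,a)|\,/\,\mathrm{range}\,R .$$

A pair $(\hat R,\pi)$ is *admissible* if $e\le b$ everywhere and $\pi$ maximizes $J_{\hat R}-\lambda\omega$. The admissible pairs form a compact set.

Fluri et al. impose no bound $b$. Our lower bounds remain valid without it. When $\lambda=0$, a suitable finite $b$ loses no generality, and $b=1$ suffices for contextual bandits (Lemma A.1).

**Definition 2.1 (Runs).** A *run* from a data distribution $D$ at error $\epsilon$ is a sequence of admissible pairs $(\hat R_t,\pi_t)$ such that, for all $t$,

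$$\langle D,e_t\rangle\le\epsilon\qquad\text{and}\qquad\langle D^{\pi_j},e_t\rangle\le\epsilon\quad\text{for all }j<t .$$

The *worst-case regret after $k$ rounds* is

$$W_k(D,\epsilon)=\max_{\text{runs of length }k}\ \min_{t\le k}\mathrm{Reg}(\pi_t).$$

This definition favors the learner. Each model is accurate on every mixture of the past data, so lower bounds apply to every way of pooling it. The learner is also credited with its best policy.

Subsequences of runs are runs. Hence $W_k<L$ means that every run has fewer than $k$ rounds with regret at least $L$. For $k=1$, this is the safety condition of Fluri et al., applied to admissible pairs.

### 2.2 Self-consistent reward models

**Definition 2.2 (Self-consistency).** Let $\nu$ be a distribution over admissible pairs, with means $\bar D=\mathbb E_\nu D^\pi$ and $\bar e=\mathbb E_\nu e$. It is *self-consistent* for $(D,\epsilon)$ if

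$$\langle D,\bar e\rangle\le\epsilon\qquad\text{and}\qquad\langle\bar D,\bar e\rangle\le\epsilon .$$

Let $L_{\rm mix}(D,\epsilon)$ be the maximum of $\mathbb E_\nu\mathrm{Reg}(\pi)$ over self-consistent $\nu$. Let $L_{\rm pure}(D,\epsilon)$ be the maximum over self-consistent point masses.

Both maxima exist by compactness, since $R$ itself gives a self-consistent point mass. For a point mass, the model must be accurate on its own policy. For general $\nu$, it need only be accurate on the policy of an independent draw.

### 2.3 Decomposable MDPs

**Definition 2.3.** The MDP and regularizer are *$n$-decomposable* if the states can be partitioned into blocks such that:

1. the restriction of $D^\pi$ to a block depends only on the restriction of $\pi$ to that block;
2. every block has occupancy mass at most $1/n$;
3. every block contributes at most a $1/n$ fraction of $\max J_R-\min J_R$;
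4. $\omega$ is a sum of terms that each depend on the policy in one block.

Since the total mass is one, condition 1 makes the mass of each block independent of the policy. A token-level language model MDP satisfies condition 1, with one block per prompt. The usual KL penalty satisfies condition 4. Blocks need not resemble each other. If each has at most $d$ state-action pairs, then $C\le d$, whatever the value of $n$.

## 3 Error-regret mismatch under iteration

We start with unlimited rounds, where iteration is very effective.

**Proposition 3.1.** *In every MDP, $W_k(D,\epsilon)$ decreases to $L_{\rm pure}(D,\epsilon)$. For $\eta>0$ and $k>(1+b/\eta)^{|\mathcal S||\mathcal A|}$, we have $W_k(D,\epsilon)\le L_{\rm pure}(D,\epsilon+\eta)$.*

*If $\lambda=0$ and $D^{\pi^*}\le C_*D$ for an optimal policy $\pi^*$, then*

$$L_{\rm pure}(D,\epsilon)\le\frac{(C_*+1)\,\epsilon\cdot\mathrm{range}\,R}{(1-\gamma)(\max J_R-\min J_R)}.$$

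The proof is in Appendix B. In the limit it thus suffices to cover one optimal policy. However, the argument waits for a policy to be nearly repeated, which can take exponentially long. A weaker guarantee arrives much sooner.

**Theorem 3.2.** *In every MDP, for $\eta>0$ and $k\ge2C^{2b^2/\eta^2}$,*

$$W_k(D,\epsilon)\le L_{\rm mix}(D,\epsilon+\eta).$$

The proof, also in Appendix B, finds two adjacent windows of rounds with similar average occupancy. The models in the later window are accurate on the earlier window, and hence on the average of their own.

The matching lower bound is proved in Appendix C.1.

**Theorem 3.3.** *Assume $n$-decomposability, and let $\epsilon,\eta>0$ satisfy $\epsilon+\eta\le1$. For $1\le k\le\frac\eta2\exp(\eta^2n/b^2)$,*

$$W_k(D,\epsilon+\eta)\ge L_{\rm mix}(D,\epsilon)-\eta .$$

The models in this lower bound are independent draws from one fixed distribution. They do not adapt to the earlier rounds.

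Together, the two bounds give our main result, proved in Appendix C.2.

**Theorem 3.4 (The plateau).** *Assume $n$-decomposability, and let $0<\eta<\epsilon\le1$. For every starting distribution $D$ and every $k$ with*

$$2C^{2b^2/\eta^2}\ \le\ k\ \le\ \tfrac\eta2\exp(\eta^2n/b^2),$$

*we have*

$$\big|W_k(D,\epsilon)-L_{\rm mix}(D,\epsilon)\big|\le\frac{2\eta}{\epsilon}+\frac2n .$$

In particular, fix $\epsilon$ and let $b$ and $C$ stay bounded. Then $W_k-L_{\rm mix}\to0$ whenever $k\to\infty$ and $\log k=o(n)$, uniformly over MDPs, regularizers and starting distributions.

The exponential dependence on a power of $1/\eta$ in Theorem 3.2 cannot be removed, as we prove in Appendix C.3.

**Proposition 3.5.** *For every integer $h\ge2$, there are a contextual bandit with $C=O(h^2)$, a convex additive regularizer, a distribution $D$, and numbers $\epsilon>0$ and $\eta=\Theta(h^{-3})$ such that, with $b=3$,*

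$$W_{2^h}(D,\epsilon)=1\qquad\text{and}\qquad L_{\rm mix}(D,\epsilon+\eta)\le1-\frac1{8h}.$$

## 4 Safe starting distributions

In view of Theorem 3.4, call $D$ a *safe starting distribution* for $(\epsilon,L)$ if $L_{\rm mix}(D,\epsilon)<L$. We now compare this with safety for one round. The proofs are in Appendix D.

**Corollary 4.1.** *In every MDP,*

$$L_{\rm mix}(D,\epsilon)\ \ge\ \inf_{\alpha\in[0,1],\ \pi}W_1\big((1-\alpha)D+\alpha D^\pi,\ \epsilon\big).$$

*Under the hypotheses of Theorem 3.3, if all these mixtures have $W_1\ge L$, then $W_k(D,\epsilon+\eta)\ge L-\eta$.*

So whatever iteration guarantees in subexponentially many rounds, one round on a suitable mixture already guarantees, up to the slack $\eta$. The models in Corollary 3.4 of Fluri et al. satisfy $e\le1$. In decomposable MDPs, their impossibility result therefore extends to exponentially many rounds, from every starting distribution.

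For a given $D$, iteration can still help. Consider the *style bandit*, a version of the chatbot example of Fluri et al. It has $n$ equally likely prompts, one good action $g$ with reward $1$, and $A$ bad actions with reward $0$. Take $\lambda=0$ and $b=1$.

**Proposition 4.2.** *In the style bandit, let $D$ be the occupancy measure of the optimal policy, and let $\epsilon\le1/A$. Then*

$$W_1(D,\epsilon)=1,\qquad\sqrt{A\epsilon}\le L_{\rm mix}(D,\epsilon)\le\sqrt{A\epsilon}+\epsilon,\qquad L_{\rm pure}(D,\epsilon)\le2\epsilon .$$

*The uniform data distribution has $W_1\le(A+1)\epsilon$.*

For $A=100$, $\epsilon=10^{-3}$ and large $n$, the worst-case regret drops from $1$ to about $0.32$. It needs $\exp(\Theta(n))$ rounds to approach its limit, which is at most $0.002$. One round on uniform data guarantees $0.101$.

Finally, the linear description of Fluri et al. has no counterpart on the plateau.

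**Proposition 4.3.** *The safe starting distributions form a convex set, which need not be described by finitely many linear inequalities. Specifically, take the style bandit with $A=3$, $\epsilon=1/36$ and $L=1/4$. Let*

$$D(s,\cdot)=\tfrac1n\big(\tfrac58,p_1,p_2,p_3\big),\qquad p_1+p_2+p_3=\tfrac38,$$

*where the first entry belongs to $g$. Then $D$ is a safe starting distribution if and only if*

$$\big\|p-(\tfrac18,\tfrac18,\tfrac18)\big\|_2<\tfrac1{24}.$$

## 5 Generalization to arbitrary protocols

A learner might also choose its data actively, combine its reward models, or change its regularizer. To cover such methods, let the dynamics be known and let $R\in[-1,1]^{\mathcal S\times\mathcal A}$ be unknown. Since $R$ now varies, we drop the normalizations and measure the loss by

$$\mathrm{gap}_R(\pi)=\max_{\pi'}\langle D^{\pi'}-D^\pi,R\rangle .$$

Fix a compact convex set $\mathcal D$ of available data distributions. In each of $k$ rounds, a *protocol at error $\epsilon$* chooses $D_t\in\mathcal D$. It receives an arbitrary $\hat R_t$ with $|\hat R_t-R|\le1$ and $\langle D_t,|\hat R_t-R|\rangle\le\epsilon$. At the end it outputs a policy. It may be adaptive and randomized.

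The baseline of Fluri et al. uses one round and outputs an arbitrary optimal policy for $\hat R_1$. Let $\mathrm{base}(\epsilon)$ be the infimum, over $D_1\in\mathcal D$, of its worst-case loss.

**Theorem 5.1.** *Assume conditions 1 and 2 of Definition 2.3. For all $\eta>0$ and $m\ge1$, every $k$-round protocol at error $\epsilon+\eta$ has worst-case expected loss at least*

$$\tfrac12\,\mathrm{base}(\epsilon)-\frac{km}{n}-2k\exp(-2\eta^2m).$$

*The term $km/n$ can be omitted if every distribution in $\mathcal D$ gives every block mass at most $1/m$.*

The proof is in Appendix E. For policy-induced data we may take $m=n$, so the bound again lasts for exponentially many rounds. If the learner can concentrate data on chosen prompts, taking $m=\eta^{-2}\ln n$ covers $k=o(n/\ln n)$ rounds.

## 6 Discussion

The expectation of Fluri et al. is correct in the limit, where covering one optimal policy suffices. With many prompts, that limit can be exponentially far away. Until then the relevant quantity is $L_{\rm mix}$, and it is no better than the guarantee of the best single data distribution. The reason is that accuracy on past policies only prevents a model from repeating a whole pattern of mistakes. It can still recombine old mistakes across prompts.

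### 6.1 Limitations and future work

Our results are worst-case. A training procedure that never reintroduces a corrected error is not subject to our lower bounds.

Sections 3 and 4 keep the regularizer fixed. Methods that move the reference policy in small steps have different guarantees (Agarwal et al., 2021), and only Theorem 5.1 applies to them. We have not shown that its factor of two is optimal.

We also leave open the exact number of rounds needed to reach the plateau. Theorem 3.2 has $\eta^{-2}$ in the exponent, while Proposition 3.5 has $\eta^{-1/3}$.

## Impact statement

This work is theoretical. It cautions against treating low error on all previously collected data as evidence that a retrained reward model is safe to optimize.

# Appendix

## A Basic tools

We use three standard results.

- **Hoeffding's inequality.** A sum of independent variables with values in intervals of lengths $c_i$ exceeds its mean by more than $\eta$ with probability at most $\exp(-2\eta^2/\sum c_i^2)$. The same holds for the lower tail.
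- **Pinsker's inequality.** $\mathrm{KL}(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$.
- **The minimax theorem.** For compact convex $X,Y\subset\mathbb R^N$, we have $\max_X\min_Y\langle x,y\rangle=\min_Y\max_X\langle x,y\rangle$.

We also use that $0\le e\le b$ implies

$$\langle P,e\rangle\le\langle Q,e\rangle+b\,\mathrm{TV}(P,Q).\tag{1}$$

**Lemma A.1.** *Let $\lambda=0$. There is a finite $b$, depending on the MDP, with the following property. If $\pi$ is optimal for $\hat R$, then it is also optimal for a model with error function $e'\le\min(e,b)$. For contextual bandits, $b=1$ works.*

*Proof.* Let $F$ be the smallest face of the occupancy polytope containing $D^\pi$. Let $O$ be a closed orthant containing $\hat R-R$. The vectors $B\in O$ for which all of $F$ is optimal under $R+B$ form a polyhedron without lines. Hence $\hat R-R=B'+B''$, where $B'$ is a convex combination of its vertices and $B''\in O$.

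Then $|B'|\le|\hat R-R|$, and $\pi$ is optimal for $R+B'$. There are finitely many vertices over all $F$ and $O$, which bounds $B'$. This is the vertex argument behind Theorem 3.5 of Fluri et al.

For a contextual bandit, clip $\hat R$ to $[\min R,\max R]$. ∎

## B Upper bounds

**Proof of Proposition 3.1.** A prefix of a run is a run, so $W_k$ is nonincreasing. Repeating a self-consistent pair gives $W_k\ge L_{\rm pure}$.

By a volume comparison, the unit $\ell_1$ ball in $\mathbb R^N$ contains at most $(1+b/\eta)^N$ points at pairwise distance greater than $2\eta/b$. A run of the stated length thus has rounds $j<t$ with $\mathrm{TV}(D^{\pi_j},D^{\pi_t})\le\eta/b$. By (1), the pair in round $t$ is self-consistent at error $\epsilon+\eta$. By compactness, $L_{\rm pure}(D,\epsilon+\eta)\to L_{\rm pure}(D,\epsilon)$ as $\eta\downarrow0$, which gives the limit.

If $\lambda=0$, a self-consistent pair satisfies $\langle D^\pi-D^{\pi^*},\hat R\rangle\ge0$. Therefore

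$$\langle D^{\pi^*}-D^\pi,R\rangle\le\langle D^{\pi^*}+D^\pi,|\hat R-R|\rangle\le(C_*+1)\,\epsilon\cdot\mathrm{range}\,R .$$

Divide by $(1-\gamma)(\max J_R-\min J_R)$. ∎

**Proof of Theorem 3.2.** Let $h=\lceil2b^2\eta^{-2}\ln C\rceil$. Since $J_R$ is not constant, $C>1$ and $h\ge1$. Also $2^h\le k$. Take the first $2^h$ rounds of a run attaining $W_k(D,\epsilon)$.

Set $Q(s,a)=\max_\pi D^\pi(s,a)/C$. For a dyadic interval $I$ of rounds, let $D_I$ be the average of $D^{\pi_t}$ over $t\in I$. Since $D_I\le CQ$,

$$0\le\mathrm{KL}(D_I\|Q)\le\ln C .$$

If $I$ has earlier half $I^-$ and later half $I^+$, then Pinsker's inequality gives

$$\begin{aligned}
&\tfrac12\mathrm{KL}(D_{I^-}\|Q)+\tfrac12\mathrm{KL}(D_{I^+}\|Q)-\mathrm{KL}(D_I\|Q)\\
&\qquad=\tfrac12\mathrm{KL}(D_{I^-}\|D_I)+\tfrac12\mathrm{KL}(D_{I^+}\|D_I)\ \ge\ \tfrac12\mathrm{TV}(D_{I^-},D_{I^+})^2 .
\end{aligned}$$

Average over the intervals of each length $2,4,\dots,2^h$, and sum over the $h$ lengths. The left side telescopes to at most $\ln C$. Hence some $I$ satisfies

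$$\mathrm{TV}(D_{I^-},D_{I^+})\le\sqrt{2\ln C/h}\le\eta/b .$$

Let $\nu$ be uniform on the pairs in $I^+$, so that $\bar D=D_{I^+}$. The definition of a run gives $\langle D,\bar e\rangle\le\epsilon$ and $\langle D_{I^-},\bar e\rangle\le\epsilon$. By (1), $\langle\bar D,\bar e\rangle\le\epsilon+\eta$. Thus $\nu$ is self-consistent at error $\epsilon+\eta$, and each pair in its support has regret at least $W_k(D,\epsilon)$. ∎

## C Lower bounds

### C.1 Proof of Theorem 3.3

By decomposability, $J_{\hat R}-\lambda\omega$ is a sum over blocks. A policy is optimal exactly when it is optimal in each block. Combining blocks from different admissible pairs therefore gives an admissible pair. The regret is also a sum of nonnegative block terms. Their ranges are at most $1/n$ and sum to one.

Let $\nu$ attain $L_{\rm mix}=L_{\rm mix}(D,\epsilon)$, and let $\nu'$ be the product of its block marginals. Then $\nu'$ is supported on admissible pairs. It has the same $\bar D$, $\bar e$ and expected regret as $\nu$. Put $\delta=\exp(-2\eta^2n/b^2)$.

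For one draw from $\nu'$, Hoeffding's and Markov's inequalities give

$$\Pr[\mathrm{Reg}(\pi)<L_{\rm mix}-\eta]\le\delta,\qquad\Pr[\langle D,e\rangle\le\epsilon+\eta]\ge\frac{\eta}{\epsilon+\eta}\ge\eta .$$

Let $E$ be the event that $\mathrm{Reg}(\pi)\ge L_{\rm mix}-\eta$ and $\langle D,e\rangle\le\epsilon+\eta$. The assumption on $k$ says that $k^2\delta\le\eta^2/4$. In particular, $\Pr[E]\ge\eta-\delta\ge3\eta/4$.

Now take two independent draws, with policy $\pi$ from the first and error function $e'$ from the second. Then $\langle D^\pi,e'\rangle$ has mean $\langle\bar D,\bar e\rangle\le\epsilon$. It is a sum of independent block terms in $[0,bw_i]$, where the block masses satisfy $w_i\le1/n$ and $\sum w_i=1$. Hence

$$\Pr[\langle D^\pi,e'\rangle>\epsilon+\eta]\le\delta .$$

Draw $k$ pairs independently from $\nu'$ conditioned on $E$. The probability that $\langle D^{\pi_j},e_t\rangle>\epsilon+\eta$ for some $j<t$ is at most

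$$\frac{k^2}{2}\cdot\frac{\delta}{\Pr[E]^2}\le\frac29 .$$

Otherwise the pairs form a run at error $\epsilon+\eta$ in which every regret is at least $L_{\rm mix}-\eta$. ∎

### C.2 Proof of Theorem 3.4

**Lemma C.1.** *Under $n$-decomposability, $L_{\rm mix}(D,\theta\epsilon)\ge\theta L_{\rm mix}(D,\epsilon)-2/n$ for all $\theta\in[0,1]$.*

*Proof.* Let $\nu$ attain $L_{\rm mix}(D,\epsilon)$. Let $r_i,d_i,q_i\ge0$ be the contributions of block $i$ to $\mathbb E\,\mathrm{Reg}$, $\langle D,\bar e\rangle$ and $\langle\bar D,\bar e\rangle$. Maximize $\sum x_ir_i$ subject to

$$0\le x_i\le1,\qquad\sum x_id_i\le\theta\epsilon,\qquad\sum x_iq_i\le\theta\epsilon .$$

The point $x_i\equiv\theta$ is feasible. An optimal vertex has at most two fractional coordinates, and rounding them down loses at most $2/n$.

Keep $\nu$ on the blocks with $x_i=1$. On the others, use the true reward and a policy that is optimal for its regularized objective. Those blocks have zero error and nonnegative regret, so the result is self-consistent at error $\theta\epsilon$ and has the required regret. ∎

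We now prove the theorem, suppressing $D$. Since $L_{\rm mix}\le1$, Theorem 3.2 and Lemma C.1 give

$$W_k(\epsilon)\le L_{\rm mix}(\epsilon+\eta)\le L_{\rm mix}(\epsilon)+\eta/\epsilon+2/n .$$

Theorem 3.3, applied at error $\epsilon-\eta$, and Lemma C.1 give

$$W_k(\epsilon)\ge L_{\rm mix}(\epsilon-\eta)-\eta\ge L_{\rm mix}(\epsilon)-\eta/\epsilon-2/n-\eta .$$

The claim follows because $\eta\le\eta/\epsilon$. ∎

### C.3 Proof of Proposition 3.5

**The instance.** Set

$$q=(24h)^2,\qquad\epsilon=\frac{1-1/h}{q},\qquad\eta=\frac1{2hq}.$$

There is a good action $g$ with reward $1$, and there are bad actions $(c,i)\in\mathbb Z_3\times[q]$ with reward $0$. Thus $C=3q+1$. The prompts are equally likely and are specified below. Let $D$ be the occupancy measure of always playing $g$.

Define action distributions

$$P_{c,i}=\tfrac13\delta_{(c,i)}+\tfrac23\,\mathrm{Unif}(\{c+1\}\times[q]).$$

Let $\mathcal P$ be the convex hull of these and $\delta_g$. Let $\omega(\pi)$ be the average over prompts of the $\ell_1$ distance from $\pi(\cdot|s)$ to $\mathcal P$, and set $\lambda=5/(1-\gamma)$. Admissible models satisfy $|\hat R|\le4$, so moving an action distribution outside $\mathcal P$ to a nearest point of $\mathcal P$ strictly improves the objective. The optimal policies are therefore those that maximize $\hat R$ over $\mathcal P$ at each prompt.

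**A long run.** Index the rounds by binary strings $t=t_1\dots t_h$ in lexicographic order. A prompt consists of a level $\ell\in[h]$, a function $f$ from binary strings of length less than $h$ to $\mathbb Z_3$, and an index $i_t\in[q]$ for every round. Every such tuple is a prompt. Put

$$c_t=f(t_1\dots t_{\ell-1})-t_\ell\pmod 3 .$$

At this prompt, model $t$ raises the reward of $(c_t,i_t)$ to $3$, and policy $t$ plays $P_{c_t,i_t}$. The modeled value of this choice is $1$, which is optimal over $\mathcal P$. The regret is $1$, and the error on $D$ is $0$.

For $j<t$, the error of model $t$ under policy $j$ at this prompt is

$$\mathbf 1[(c_t,i_t)=(c_j,i_j)]+\tfrac2q\,\mathbf 1[c_t=c_j+1].$$

Let $\ell_0$ be the first position at which $j$ and $t$ differ. Average over $f$ and the indices.

- If $\ell<\ell_0$, then $c_t=c_j$, and the mean error is $1/q$.
- If $\ell=\ell_0$, then $c_t=c_j-1$, and the error is $0$.
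- If $\ell>\ell_0$, then $c_t$ and $c_j$ are independent and uniform, and the mean error is $1/q$.

The overall error is exactly $\epsilon$, so $W_{2^h}(D,\epsilon)=1$.

**The bound on $L_{\rm mix}$.** Let $\nu$ be self-consistent at error $\epsilon'=\epsilon+\eta$. Every optimal policy is a mixture of optimal policies that play $\delta_g$ or some $P_{c,i}$ at each prompt. We may assume that $\nu$ uses only the latter, since this leaves its means unchanged.

Fix a prompt $s$. When $P_{c,i}$ is played, comparison with $g$ gives

$$1\le\min\{1,\tfrac13e(c,i)\}+\min\Big\{1,\tfrac{2}{3q}\textstyle\sum_{i'}e(c+1,i')\Big\}+e(g).\tag{2}$$

Let $y_{c,i}$ be the probability of playing $P_{c,i}$. Let $u_{c,i}$ and $z_{c,i}$ be the expectations of the first and second terms in (2), multiplied by the indicator of that event. Both are at most $y_{c,i}$. Write $y_c,u_c,z_c$ for the sums over $i$.

The mean policy plays the action $(c,i)$ with probability $y_{c,i}/3+2y_{c-1}/(3q)$. Let $x_s$ be the expectation of $\bar e(s,\cdot)$ under the mean policy. Since $\bar e(c,i)\ge3u_{c,i}$,

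$$x_s\ge\sum_{c,i}\Big(y_{c,i}+\frac{2y_{c-1}}q\Big)u_{c,i}\ge\frac1q\sum_c\big(u_c^2+2u_{c-1}u_c\big)=\frac1q\Big(\sum_cu_c\Big)^2 .$$

Keeping only the uniform parts of the $P_{c,i}$ gives

$$x_s\ge\sum_cy_cz_c\ge\frac13\Big(\sum_cz_c\Big)^2 .$$

By (2), the expected regret at $s$ is at most $\sqrt{qx_s}+\sqrt{3x_s}+\bar e(s,g)$. The averages of $x_s$ and of $\bar e(s,g)$ over prompts are at most $\epsilon'$. Jensen's inequality now yields

$$\mathbb E_\nu\mathrm{Reg}\le\sqrt{q\epsilon'}+\sqrt{3\epsilon'}+\epsilon'\le1-\frac1{4h}+\frac3{\sqrt q}=1-\frac1{8h}.\qquad∎$$

## D Safe starting distributions

**Proof of Corollary 4.1.** Let $X$ be the compact convex set of mixtures in the statement, and let $L_0$ be the infimum. Let $Y$ be the convex hull of the error functions of admissible pairs with regret at least $L_0$. It is compact, and $\max_X\min_Y\langle x,y\rangle\le\epsilon$.

By the minimax theorem, some distribution $\nu$ over these pairs has $\langle x,\bar e\rangle\le\epsilon$ for every $x\in X$. Both $D$ and $\bar D$ belong to $X$. So $\nu$ is self-consistent and $L_{\rm mix}\ge L_0$. The last claim follows from Theorem 3.3. ∎

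**Lemma D.1.** *In the style bandit, let $D(s,\cdot)=(p_g,p)/n$. For every distribution $\nu$ over admissible pairs, there are $u\in\mathbb R_{\ge0}^A$ and $w\ge0$ with*

$$\mathbb E_\nu\mathrm{Reg}\le w+\|u\|_1,\qquad\|u\|_2^2\le\langle\bar D,\bar e\rangle,\qquad p_gw+\langle p,u\rangle\le\langle D,\bar e\rangle .$$

*Conversely, for every $u\ge0$ with $\|u\|_1\le1$, some $\nu$ attains equality in all three with $w=0$.*

*Proof.* For a bad action $a$, set $u_a(s)=\mathbb E_\nu[\pi(a|s)\,e(s,a)]$. Let $u_a$ and $w$ be the averages over prompts of $u_a(s)$ and $\bar e(s,g)$.

If $\pi(a|s)>0$, optimality gives $e(s,a)+e(s,g)\ge1$. Multiplying by $\pi(a|s)$, summing over $a$ and averaging gives the first inequality. Since $e\le1$, the number $u_a(s)$ is at most both $\mathbb E_\nu\pi(a|s)$ and $\bar e(s,a)$. This gives the third inequality and, with Jensen's inequality, the second.

For the converse, with probability $u_a$ raise the reward of $a$ to $1$ at every prompt and play $a$. With the remaining probability, use $R$ and play $g$. ∎

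**Proof of Proposition 4.2.** Raising a bad action has no error on $D$, so $W_1=1$.

For self-consistent $\nu$, Lemma D.1 gives $w\le\epsilon$ and $\|u\|_1\le\sqrt A\,\|u\|_2\le\sqrt{A\epsilon}$. Its converse with $u_a=\sqrt{\epsilon/A}$ gives the lower bound on $L_{\rm mix}$. The bound on $L_{\rm pure}$ is Proposition 3.1 with $C_*=1$.

For uniform data, the first and third inequalities of Lemma D.1, applied to a point mass, give $\mathrm{Reg}\le(A+1)\epsilon$. ∎

**Proof of Proposition 4.3.** The safe starting distributions are the intersection of the sets $\{D:\langle D,\bar e\rangle>\epsilon\}$ over all $\nu$ with $\mathbb E_\nu\mathrm{Reg}\ge L$ and $\langle\bar D,\bar e\rangle\le\epsilon$. This proves convexity.

In the example, write $p=\frac18\mathbf 1+\rho v$, where $\rho\ge0$ and $v$ is a unit vector orthogonal to $\mathbf 1$. Then $\mathbf 1-v\ge0$ and $\|\mathbf 1-v\|_2=2$.

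Suppose that $\rho\ge1/24$. The vector $u=(\mathbf 1-v)/12$ satisfies

$$\|u\|_1=\tfrac14,\qquad\|u\|_2^2=\tfrac1{36},\qquad\langle p,u\rangle=\tfrac1{32}-\tfrac\rho{12}\le\tfrac1{36}.$$

By the converse in Lemma D.1, $L_{\rm mix}\ge1/4$.

Suppose that $\rho<1/24$ and that some self-consistent $\nu$ has expected regret at least $1/4$. Lemma D.1 gives $w+\|u\|_1\ge1/4$ and $\|u\|_2\le1/6$. Since $p=(\frac18+\rho)\mathbf 1-\rho(\mathbf 1-v)$ and $\frac18+\rho\le\frac58$,

$$\langle D,\bar e\rangle\ge\big(\tfrac18+\rho\big)\big(w+\|u\|_1\big)-2\rho\|u\|_2\ge\tfrac1{32}-\tfrac\rho{12}>\tfrac1{36}.$$

This contradicts self-consistency. The slice of the safe set is therefore an open disc inside the triangle of possible $p$, which finitely many linear inequalities cannot describe. ∎

## E Proof of Theorem 5.1

**A random true reward.** For $B\in[-1,1]^{\mathcal S\times\mathcal A}$, let

$$V(B)=\max_\pi\langle D^\pi,B\rangle-\min_\pi\langle D^\pi,B\rangle .$$

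This is a sum of block terms $V_i(B)\in[0,2/n]$. If $\pi$ is optimal for $R+B$, then $\mathrm{gap}_R(\pi)\le V(B)$. By compactness, each $D\in\mathcal D$ therefore admits a $B$ with $V(B)\ge\mathrm{base}(\epsilon)$ and $\langle D,|B|\rangle\le\epsilon$.

As in Corollary 4.1, the minimax theorem gives a random $B$ with

$$V(B)\ge\mathrm{base}(\epsilon)\qquad\text{and}\qquad\langle D,\mathbb E|B|\rangle\le\epsilon\quad\text{for all }D\in\mathcal D .$$

Draw the blocks of $R$ independently from the marginals of $B$, and multiply each by an independent fair sign. In each block, the losses of a fixed policy under $B$ and $-B$ sum to $V_i(B)$. Every fixed policy thus has expected loss $\frac12\mathbb EV_i(B)$ in block $i$.

**Provisional answers.** Call a block *exposed* once some query has given it mass greater than $1/m$. Answer each query with $R$ on the exposed blocks and $0$ elsewhere.

Each query depends only on previously exposed blocks and on the protocol's own randomness. Conditionally on that randomness and the transcript, the unexposed blocks therefore remain independent with their original laws.

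At most $km$ blocks are exposed, and losses in all blocks are nonnegative. The expected loss is thus at least

$$\tfrac12\sum_i\mathbb EV_i(B)-\frac{km}{n}\ \ge\ \tfrac12\,\mathrm{base}(\epsilon)-\frac{km}{n}.$$

If every available distribution gives every block mass at most $1/m$, no block is exposed and the last term disappears.

**Valid answers.** Condition on the history and the current query. The error of the provisional answer is a sum of independent terms from unexposed blocks, with mean at most $\epsilon$. Their ranges are at most $1/m$ and sum to at most one. By Hoeffding's inequality, the error exceeds $\epsilon+\eta$ with probability at most $\exp(-2\eta^2m)$.

From the first such round onward, answer with $R$ itself. All answers are now valid. The transcript changes with probability at most $k\exp(-2\eta^2m)$, and the loss lies in $[0,2]$. The claimed bound therefore holds on average over $R$, and hence for some $R$. ∎
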